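\documentclass[11pt,leqno]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{array}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathsf T}
\newcommand{\jx}{\langle x\rangle}

\title{Order Barriers and Superconvergence for Exponential-Integrator
Sampling of Reverse-Time Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For a linear-plus-bounded forward drift, exact scores, and smooth densities,
the exponential-integrator sampler is known to converge at first order in
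total variation.  We study how far the order can be raised by changing the
forward drift alone.  We assume smoothness and measure the error on the worst
grid of a given mesh.  The order is exactly one for every linear drift and
every non-Gaussian data law.  In dimension one it is exactly one for every
drift if the data density is not real analytic.  For a constant diffusion
matrix and a gradient drift it is at most two, apart from a trivial case, and
the value two occurs.  Rotating drifts behave differently.  Every smooth
positive density on $\R^m$ that is standard Gaussian outside a compact set can
be sampled at second order on all grids from a Gaussian initial law.  This
construction uses a lift to $\R^{2m}$, a sufficiently small fixed noise level,
and a data-dependent bounded drift.  A planar example has order at least three.
\end{abstract}

\noindent\textbf{Keywords.}
Reverse-time diffusions, exponential integrators, order barriers,
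superconvergence, nonreversible drift.

\medskip
\noindent\textbf{2020 Mathematics Subject Classification.}
65C30, 60H35, 60J60.

\section{Introduction}\label{sec:intro}

\subsection{Background}

A score-based sampler~\cite{song} discretizes the time reversal of a noising
diffusion.  For schemes of Euler type, first order is the expected accuracy.
This is classical for smooth stochastic differential equations
(SDEs)~\cite{talay-tubaro,bally-talay}.  For Gaussian noising it holds, up to
logarithms and with early stopping, under weak assumptions on the
data~\cite{li-yan,jain-zhang,jiao}.  Faster rates are usually obtained by
changing the integrator~\cite{wu} or by letting the coefficients depend on the
step size~\cite{abdulle}.

Nakano~\cite{nakano} enlarges the class of forward dynamics.  He allows a
bounded nonlinear drift, which may be adapted to the data.  His Theorem~5 gives
a first-order bound in total variation (TV) for the exponential integrator,
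uniformly over nonuniform grids, when the scores are exact and the densities
are smooth.  We ask whether this freedom in the drift can improve the order
itself.  The integrator stays the same, and the drift may not depend on the
grid.

\subsection{The class of forward dynamics}

As in~\cite{nakano}, the forward equation is
\begin{equation}\label{eq:forward}
 dX_t=\big(A(t)X_t+b(t,X_t)\big)\,dt+\sigma(t)\,dW_t,
 \qquad X_0\sim\mu_{data},\qquad 0\le t\le T,
\end{equation}
in $\R^d$, with $b$ bounded and Lipschitz and $a:=\sigma\sigma^{\T}$ positive
definite.  Let $\mu_t$ be the law of $X_t$, let $p_t$ be its density, and put
$p_{data}:=p_0$.  On each reverse step the sampler freezes $b$ and the score
$\nabla\log p_t$, and solves the remaining linear SDE.  For exact scores and
initial law $\mu_T$, let $\hat\mu$ be its output law and set
\[
 \mathcal E(h):=\sup\big\{D_{TV}(\mu_{data},\hat\mu):
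 \text{the grid has maximum step }\Delta_{\max}\le h\big\}.
\]
The bound of~\cite[Theorem~5]{nakano} reads $\mathcal E(h)=O(h)$.

\subsection{Our contribution}

All results use the smoothness condition (S) of Section~\ref{sec:setup}.  Under
(S), either $\mathcal E(h)\asymp h^\kappa$ for an integer $\kappa\ge1$, or
$\mathcal E$ decays faster than every power and we put $\kappa=\infty$
(Theorem~\ref{thm:order}).

\medskip
\noindent\textbf{(a) Lower bounds.}
If $b=0$ and the data are not Gaussian, then $\kappa=1$ for all matrix
schedules $A$ and $a$.  If $d=1$ and $p_{data}$ is not real analytic, then
$\kappa=1$ for all $A$, $a$, and $b$ (Theorem~\ref{thm:one}).  If $a$ is
constant and $a^{-1}(Ax+b)$ is a gradient, then $\kappa\le2$, unless the field
frozen by the sampler is constant (Theorem~\ref{thm:two}).

\medskip
\noindent\textbf{(b) Constructions.}
Let $\rho$ be a smooth positive density on $\R^m$ that is standard Gaussian
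outside a compact set.  We lift it to $\R^{2m}$ by attaching an angle to each
coordinate.  For $a=\varepsilon I_{2m}$ with $\varepsilon$ small, we construct
$A$ and a smooth bounded $b$ such that $\mu_T$ is exactly Gaussian and, on every
grid,
\[
 D_{TV}(\rho,\Pi_\#\hat\mu)\le C\Delta_{\max}^2
 +\tfrac12\sqrt{\varepsilon L_{\mathrm{rev}}}
\]
(Theorem~\ref{thm:swirl} and Corollary~\ref{cor:lift}).  Here $\Pi$ is a fixed
explicit map and $L_{\mathrm{rev}}$ is the mean-square score error.  By (a),
the extra dimension is necessary when $m=1$ and $\rho$ is not Gaussian.
Theorem~\ref{thm:sharp} gives an example with $d=1$ and $\kappa=2$, and a
nongradient example with $d=2$ and $\kappa\ge3$.  Thus the barrier at two is
attained, and its gradient hypothesis cannot be removed.

\medskip
\noindent\textbf{(c) Mechanism.}
The leading one-step error of the density is $\frac12h^2\dv(qw)$, where $q$ is
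the current density and $w$ is an acceleration of the frozen field
(Proposition~\ref{prop:identity}).  A rotation along level sets of $q$ leaves
every marginal and every score unchanged, but adds a centripetal term to $w$.
We choose the marginals so that this term can cancel the error exactly.

\medskip
\noindent\textbf{Positioning.}
Table~\ref{tab} lists the closest results known to us.  Jiao, Zhou, and
Li~\cite{jiao} prove a lower bound for an isotropic Gaussian target.  Hurault,
Moreau, and Peyr\'e~\cite{hurault} expand the Euler--Maruyama error on uniform
grids.  For Gaussian data they find linear schedules and noise levels that
cancel leading terms.  For deterministic flows, Euler's method is exact when
the trajectories are straight~\cite{liu}; Tsimpos, Sharp, and
Marzouk~\cite{tsimpos} study existence and obstructions for such flows.  Our
condition $\dv(qw)=0$ is a counterpart of straightness in the presence of
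noise.  Adding a drift that preserves the marginals is a familiar way to speed
up mixing~\cite{hwang}.  Here it is used to remove discretization error.

\begin{table}[tb]
\centering
\caption{Results on the order of samplers of Euler type.}
\label{tab}
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.18\linewidth}>{\raggedright\arraybackslash}p{.24\linewidth}>{\raggedright\arraybackslash}p{.22\linewidth}>{\raggedright\arraybackslash}p{.30\linewidth}@{}}
\hline
Work & Dynamics and grid & Data & Conclusion\\
\hline
Jiao--Zhou--Li~\cite{jiao} & variance preserving, standard $n$-step schedules
& $N(0,\lambda I_d)$, $\lambda\ge2$ & relative entropy at least $cd/n^2$\\
Hurault et al.~\cite{hurault} & scalar linear, uniform grid
& smooth; explicit formulas at or near Gaussians
& error expansions and optimized parameters\\
Nakano~\cite{nakano} & linear plus bounded, all grids & smooth
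& TV order at least one\\
This paper & linear plus bounded, worst grid & smooth; see (a) and (b)
& barriers at orders one and two; drifts of order at least two and at least three\\
\hline
\end{tabular}
\end{table}

\medskip
\noindent\textbf{Notation.}
We put $\jx=(1+|x|^2)^{1/2}$, $|u|_a^2=u^{\T}au$, $M:N=\tr(M^{\T}N)$, and
$\langle f,g\rangle=\int fg\,dx$.  Matrices carry the Frobenius norm, Jacobians
are $(\nabla f)_{ij}=\partial_jf_i$, and the divergence of a matrix is taken
along rows.  The density of $N(0,V)$ is $\varphi_V$, and $\mathcal S$ is the
Schwartz space.  A smooth function is in $C_b^\infty$ (respectively
$C^\infty_{\mathrm{pol}}$) if it and each of its derivatives, including time
derivatives, are bounded (respectively bounded by $C\jx^N$ for some $C,N$).
Constants may depend on the coefficients and the data, but not on the grid.

\section{Setting and structural identities}\label{sec:setup}

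\noindent\textbf{Smoothness condition.}
\begin{enumerate}
\item[(S)] $A$ and $a$ are $C^\infty$ on $[0,T]$, and
$0\prec a(t)\preceq\Lambda_0I_d$.  The densities $p_t$ are positive, and
$\sup_{t,x}\jx^kp_t(x)<\infty$ for every $k$.  The functions $b$ and $\log p$
belong to $C^\infty_{\mathrm{pol}}([0,T]\times\R^d)$, and $b$, $\nabla b$,
$\nabla^2\log p$ are bounded.
\end{enumerate}
For example, (S) holds for smooth schedules with $b=0$ when the data are a
finite Gaussian mixture with a common covariance.  Condition (S) is in force
throughout Sections~\ref{sec:setup}--\ref{sec:barriers}.

From now on $t$ denotes reverse time.  Put
\begin{gather*}
 \alpha(t)=-A(T-t),\qquad \bar a(t)=a(T-t),\qquad \bar b(t,x)=b(T-t,x),
 \qquad q_t=p_{T-t},\\
 \ell=\log q,\qquad s=\nabla\ell,\qquad G=\bar as-\bar b,\qquad F=\alpha x+G,
\end{gather*}
and write $\E_tg=\int g\,q_t\,dx$.  The reverse SDE has drift $F$ and diffusion
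matrix $\bar a$.  The forward Fokker--Planck equation is equivalent to
\begin{equation}\label{eq:FP}
 \partial_tq=-\dv(Fq)+\tfrac12\bar a:\nabla^2q .
\end{equation}

Let $\Psi(\tau,t)$ be the transition matrix of $\alpha$.  For $t\le\tau$ define
\begin{gather*}
 K_0=\int_t^\tau\Psi(\tau,u)\,du,\qquad
 K_1=\int_t^\tau\Psi(\tau,u)\bar a(u)\,du,\qquad
 \Sigma_{t,\tau}=\int_t^\tau\Psi(\tau,u)\bar a(u)\Psi(\tau,u)^{\T}du,\\
 M_{t,\tau}(x)=\Psi(\tau,t)x+K_1s(t,x)-K_0\bar b(t,x).
\end{gather*}
On a grid $0=t_0<\dots<t_n=T$ with steps $\Delta_i=t_{i+1}-t_i$, the sampler
of~\cite{nakano} with exact scores is
\begin{equation}\label{eq:scheme}
 \hat X_{t_{i+1}}=M_{t_i,t_{i+1}}(\hat X_{t_i})+\xi_{i+1},
 \qquad \xi_{i+1}\sim N(0,\Sigma_{t_i,t_{i+1}})\ \text{independent}.
\end{equation}
Its one-step density operator and its residual are
\[
 Q^*_{t,h}v=\varphi_{\Sigma_{t,t+h}}*(M_{t,t+h})_\#v,\qquad
 R(t,h)=Q^*_{t,h}q_t-q_{t+h}.
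\]

\begin{lem}[Smoothness of the residual]\label{lem:smooth}
For some $h_0>0$, the map $R$ is $C^\infty$ from
$\{(t,h):0\le h\le h_0,\ 0\le t\le T-h\}$ into $\mathcal S$.
\end{lem}
\begin{proof}
By (S), $\nabla M_{t,t+h}=I_d+O(h)$ uniformly, and
$|M_{t,t+h}(x)-x|\le Ch\jx$.  For small $h$ the map $M_{t,t+h}$ is therefore a
uniformly bi-Lipschitz diffeomorphism, and its inverse is
$C^\infty_{\mathrm{pol}}$ in all variables.  Each derivative of $q$ is $q$
times a function of polynomial growth.  Hence the change-of-variables formula
shows that $(M_{t,t+h})_\#q_t$ is smooth with values in $\mathcal S$.  The
convolution multiplies its Fourier transform by
$\exp(-\xi^{\T}\Sigma_{t,t+h}\xi/2)$, which is $C^\infty_{\mathrm{pol}}$ for
$h\ge0$.
\end{proof}

Put $R_j(t)=\partial_h^{j+1}R(t,0)/(j+1)!$.  Since $R(t,0)=0$, Taylor's formula
gives
\begin{equation}\label{eq:taylor}
 R(t,h)=\sum_{j=0}^kh^{j+1}R_j(t)+O(h^{k+2})
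 \quad\text{in }\mathcal S,\text{ uniformly in }t.
\end{equation}
To compute the coefficients, set
\begin{equation}\label{eq:D}
 \D=\partial_t+(F-\bar as)\cdot\nabla-\tfrac12\bar a:\nabla^2,\qquad
 w=\bar a\,\D s-\D\bar b=\D G-\bar a's.
\end{equation}
The operator $\D$ acts componentwise.  It is Nelson's backward
derivative~\cite{nelson} for the reverse process.  Equivalently, $-\D$ is the
space-time generator of~\eqref{eq:forward}.

\begin{prop}[Residual identity]\label{prop:identity}
For $\phi\in C^\infty_{\mathrm{pol}}(\R^d)$, let
$\phi_{t,\tau}=\varphi_{\Sigma_{t,\tau}}*\phi$ and
$\Theta(t,\tau)=\E_t[\phi_{t,\tau}(M_{t,\tau})]$.  With
$B=K_1\nabla s-K_0\nabla\bar b$,
\begin{gather}
 \partial_t\Theta(t,\tau)=\E_t\Big[\nabla\phi_{t,\tau}(M_{t,\tau})\cdot
 (K_1\D s-K_0\D\bar b)
 -\tfrac12\nabla^2\phi_{t,\tau}(M_{t,\tau}):B\bar aB^{\T}\Big],\label{eq:theta}\\
 \langle\phi,R(t,h)\rangle=-\int_t^{t+h}(\partial_t\Theta)(u,t+h)\,du.
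 \label{eq:theta_int}
\end{gather}
In particular, $R_0=0$ and
\begin{equation}\label{eq:R1}
 R_1=\tfrac12\dv(qw).
\end{equation}
\end{prop}
\begin{proof}
Fix $\tau$.  For $z=(z',z'')\in\R^{2d}$ put
$H(t,x,z)=\phi_{t,\tau}(\Psi(\tau,t)x+K_1z'-K_0z'')$.  For fixed $z$ this solves
the backward Kolmogorov equation
\[
 \partial_tH+(\alpha x+\bar az'-z'')\cdot\nabla_xH+\tfrac12\bar a:\nabla_x^2H=0.
\]
At $z=U(t,x):=(s,\bar b)$ the drift in this equation is $F$, and
$\Theta=\E_tH(t,x,U)$.  Summing over repeated indices, we obtain
from~\eqref{eq:FP} and the chain rule
\[
 \partial_t\Theta=\E_t\Big[H_{z_k}\big(\partial_t+F\cdot\nabla
 +\tfrac12\bar a:\nabla^2\big)U_k+\nabla_xH_{z_k}\cdot\bar a\nabla U_k
 +\tfrac12H_{z_kz_l}\nabla U_l\cdot\bar a\nabla U_k\Big].
\]
Expanding $\int\dv(qH_{z_k}(t,x,U)\bar a\nabla U_k)\,dx=0$ gives
\[
 0=\E_t\Big[H_{z_k}\big(\bar as\cdot\nabla+\bar a:\nabla^2\big)U_k
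 +\nabla_xH_{z_k}\cdot\bar a\nabla U_k
 +H_{z_kz_l}\nabla U_l\cdot\bar a\nabla U_k\Big].
\]
The difference of these identities is~\eqref{eq:theta}.
Formula~\eqref{eq:theta_int} follows from
$\langle\phi,R(t,h)\rangle=\Theta(t,t+h)-\Theta(t+h,t+h)$.

With $\delta=\tau-t$, we have $K_0=\delta I_d+O(\delta^2)$ and
$K_1=\delta\bar a+O(\delta^2)$.  Thus
$\partial_t\Theta=\delta\,\E_t[\nabla\phi\cdot w]+O(\delta^2)$, and
$\langle\phi,R(t,h)\rangle=-\frac12h^2\E_t[\nabla\phi\cdot w]+O(h^3)$.  This
proves the last assertion.
\end{proof}

\begin{rem}
For constant $a$, the equation $w=0$ says that $G(T-u,X_u)$ is a martingale
along the forward process.  When also $A=0$, it forms with~\eqref{eq:FP} the
pressureless gas system with viscosity studied by Dermoune~\cite{dermoune}.
Without noise it becomes $\partial_tG+G\cdot\nabla G=0$, the equation of a
straight flow.
\end{rem}

\section{The exact order of convergence}\label{sec:order}

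Define
\[
 \kappa:=\min\{j\ge1:R_j\not\equiv0\},\qquad\min\emptyset:=\infty.
\]
To turn a nonzero residual into a terminal error, we need to know that the
remaining dynamics cannot erase it.  We use the Dirichlet-quotient method of
Bardos and Tartar~\cite{bardos}, and give the details because $F$ may be
unbounded.

\begin{lem}[Backward uniqueness]\label{lem:backward}
Let $0\ne v_{t_*}\in\mathcal S$, and let $v_t$, $t\ge t_*$, be its evolution
under the transition kernel of the reverse SDE.  Then $v_T\ne0$.
\end{lem}
\begin{proof}
Put $c=\dv F$, which is bounded, and $L=\frac12\bar a:\nabla^2$.  Then
$\partial_tv=Lv-F\cdot\nabla v-cv$.  The Feynman--Kac formula represents $v_t$
through the flow of an SDE with drift $-F$ and additive noise.  This flow is
bi-Lipschitz with a deterministic constant, and its higher derivatives have
moments of polynomial growth.  Hence $v\in C^1([t_*,T];\mathcal S)$.

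Write $H=\|v\|_{L^2}^2$ and $J=\int|\nabla v|^2_{\bar a}\,dx=-2\langle Lv,v\rangle$.
Since $\nabla F$ is bounded, integration by parts gives
$|\langle Lv,F\cdot\nabla v\rangle|\le CJ$.  Therefore
\[
 H'=-J-\langle cv,v\rangle,\qquad
 J'\le CJ-4\|Lv\|_{L^2}^2+4\langle Lv,cv\rangle.
\]
While $H>0$, put $\lambda=J/H$ and $g=Lv+\frac12\lambda v$.  Then
$\langle g,v\rangle=0$ and $4\|Lv\|^2_{L^2}=4\|g\|^2_{L^2}+\lambda^2H$, so
\[
 H\lambda'=J'-\lambda H'
 \le CJ-4\|g\|_{L^2}^2+4\langle g,cv\rangle-\lambda\langle cv,v\rangle
 \le C(J+H).
\]
Thus $\lambda'\le C(\lambda+1)$, and $\lambda$ stays bounded.  Consequently
$H'\ge-CH$, and $H$ cannot reach zero.
\end{proof}

For $\tau\in(0,T)$, let $\pi_{\tau,h}$ be the grid that takes steps $h$ until it
passes $\tau$ and steps $h/2$ afterwards.  Its last step is shortened to end
at~$T$.

\begin{thm}[Exact order]\label{thm:order}
Assume \textup{(S)}.  If $\kappa<\infty$, there are $c,C>0$ such that
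\[
 ch^\kappa\le\mathcal E(h)\le Ch^\kappa
\]
for all small $h$.  The lower bound holds on the grids $\pi_{\tau,h}$ for one
fixed $\tau$.  If $\kappa=\infty$, then $\mathcal E(h)=O(h^k)$ for every $k$.
\end{thm}
\begin{proof}
Write $Q_i^*=Q^*_{t_i,\Delta_i}$, and let $\hat q$ be the output density.  As in
the proof of~\cite[Theorem~5]{nakano}, we telescope:
\begin{equation}\label{eq:telescope}
 \hat q-q_T=\sum_{i=0}^{n-1}Q^*_{n-1}\cdots Q^*_{i+1}R(t_i,\Delta_i).
\end{equation}
Each $Q_i^*$ contracts $L^1$, so~\eqref{eq:taylor} gives the upper bounds.

Let $\kappa<\infty$ and $\phi\in C_c^\infty(\R^d)$.  Let $u(t,x)$ be the
expectation of $\phi$ at time $T$ for the reverse SDE started at $(t,x)$.  The
function $\gamma(t)=\langle u(t,\cdot),R_\kappa(t)\rangle$ is continuous.  By
Lemma~\ref{lem:backward}, we can choose $\phi$ so that $\gamma\not\equiv0$.

Let $\hat u_i(x)$ be the corresponding expectation for~\eqref{eq:scheme} started
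at $(t_i,x)$.  The fields $s$ and $\bar b$ are Lipschitz in space and have time
derivatives of polynomial growth.  Driving the SDE and the scheme by the same
noise and applying Gronwall's inequality gives
$|\hat u_i(x)-u(t_i,x)|\le C\jx^N\Delta_{\max}^{1/2}$ for some $N$.  Testing
\eqref{eq:telescope} against $\phi$ on the grid $\pi_{\tau,h}$, we find
\[
 h^{-\kappa}\langle\phi,\hat q-q_T\rangle
 =h^{-\kappa}\sum_i\Delta_i^{\kappa+1}\gamma(t_{i+1})+O(h^{1/2})
 \longrightarrow\int_0^\tau\gamma\,dt+2^{-\kappa}\int_\tau^T\gamma\,dt.
\]
The derivative of the limit in $\tau$ is $(1-2^{-\kappa})\gamma(\tau)$.  Hence
the limit is nonzero for some $\tau\in(0,T)$.  Finally,
$|\langle\phi,\hat q-q_T\rangle|\le2\|\phi\|_\infty D_{TV}(\mu_{data},\hat\mu)$.
\end{proof}

The upper bound is stable under score error.  Replace $s(t_i,\cdot)$
in~\eqref{eq:scheme} by a Borel field $\mathbf s_{i+1}$, and let
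\[
 L_{\mathrm{rev}}=\frac1T\sum_{i=0}^{n-1}\Delta_i\,
 \E_{t_i}|\mathbf s_{i+1}-s(t_i,\cdot)|^2 .
\]
The next proof uses an auxiliary chain dominated by the true marginals, a device
that appears in Li and Yan~\cite{li-yan}.

\begin{prop}[Learned scores]\label{prop:learned}
Assume \textup{(S)}, and let $k\le\kappa$ be a positive integer.  On every grid,
the output $\hat\mu$ of the sampler with scores $\mathbf s_{i+1}$ and initial
law $\nu$ satisfies
\[
 D_{TV}(\mu_{data},\hat\mu)\le D_{TV}(\nu,\mu_T)
 +\tfrac12\sqrt{\Lambda_0TL_{\mathrm{rev}}}+C\Delta_{\max}^k .
\]
\end{prop}
\begin{proof}
We may assume $\Delta_{\max}\le h_0$ and, by contraction, $\nu=\mu_T$.  Modify
both the exact-score chain and the learned chain as follows.  On arriving at $y$
at time $t_{i+1}$, the chain survives with probability
$\min\{1,q_{t_{i+1}}(y)/(Q_i^*q_{t_i})(y)\}$.  Otherwise it moves to an absorbing
state.

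By induction, the surviving exact-score chain has a subdensity $v_i\le q_{t_i}$.
It loses at most $\frac12\|R(t_i,\Delta_i)\|_{L^1}$ of its mass at step $i$.
Hence $\|q_T-v_n\|_{L^1}\le C\Delta_{\max}^k$.

By Girsanov's formula, the relative entropy between the two one-step laws from
$x$ is at most $\frac12\Lambda_0\Delta_i|\mathbf s_{i+1}(x)-s(t_i,x)|^2$.  The
common killing rule does not increase it.  The chain rule and $v_i\le q_{t_i}$
bound the relative entropy of the killed exact-score chain with respect to the
killed learned chain by $\frac12\Lambda_0TL_{\mathrm{rev}}$.  Let $v_n'$ be the
terminal subdensity of the latter.  It is dominated by $\hat\mu$, so for every
Borel set $E$,
\[
 \mu_{data}(E)-\hat\mu(E)\le\|q_T-v_n\|_{L^1}+\int_E(v_n-v_n')\,dx .
\]
Pinsker's inequality bounds the last term by
$\frac12\sqrt{\Lambda_0TL_{\mathrm{rev}}}$.
\end{proof}

\section{Order barriers}\label{sec:barriers}

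\subsection{The barrier at order one}

\begin{thm}[Sharpness of first order]\label{thm:one}
Assume \textup{(S)} and one of the following:
\begin{enumerate}
\item[\textup{(i)}] $b\equiv0$ and $\mu_{data}$ is not Gaussian;
\item[\textup{(ii)}] $d=1$ and $p_{data}$ is not real analytic.
\end{enumerate}
Then $\kappa=1$, so $\mathcal E(h)\asymp h$.
\end{thm}
\begin{proof}
(i) For $b=0$, equation~\eqref{eq:FP} gives
$\D\ell=-\tr\alpha-\bar a:\nabla^2\ell-\frac12|s|^2_{\bar a}$.  Also
$\nabla\D\ell=\D s+\alpha^{\T}s$.  It follows that
\[
 qw=q\bar a\,\D s=-\dv\big(q(\bar a\alpha^{\T}+\bar a\nabla^2\ell\,\bar a)\big).
\]
Let $P$ be the symmetric part of $\bar a^{-1}\alpha$ at time $T$, and test
\eqref{eq:R1} against $\phi=\ell(T,\cdot)+\frac12x^{\T}Px$.  Two integrations by
parts give
\[
 \langle\phi,R_1(T)\rangle
 =-\tfrac12\E_T\big|\bar a^{1/2}(\nabla^2\ell+P)\bar a^{1/2}\big|^2 .
\]
This vanishes only if $\nabla^2\log p_{data}$ is constant.

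(ii) Suppose $R_1\equiv0$.  We show that $p_{data}$ is analytic.  The function
$qw$ is constant in $x$ and integrable, so $w=0$.  Together with~\eqref{eq:FP},
this gives
\begin{align*}
 \partial_tG-\tfrac12\bar aG_{xx}&=-(\alpha x+G-\bar as)G_x+\bar a's,\\
 \partial_ts-\tfrac12\bar as_{xx}
 &=\partial_x\big[\tfrac12\bar as^2-(\alpha x+G)s-G_x\big].
\end{align*}
Hence $z=(1,x,G,G_x,s)$ solves
\[
 \partial_tz-\tfrac12\bar az_{xx}=B_0(z,z)+\partial_xB_1(z,z),
\]
where $B_0,B_1$ are bilinear maps whose coefficients are bounded functions of
$t$.  Spatial analyticity for such systems is classical; see
Friedman~\cite{friedman}.  We include a proof that covers the final time.

Fix $x_0$ and put
$\varrho(t,x)=\min\{1,\sqrt T\}-\max\{|x-x_0|,\sqrt{T-t}\}$.  The numbers
\[
 m_k=\frac{(k+1)^2}{k!}\sup_{\{\varrho>0\}}\varrho^k|\partial_x^kz|
\]
are finite.  Leibniz's rule and
$\sum_{i+j=k}(i+1)^{-2}(j+1)^{-2}\le C(k+1)^{-2}$ give, on $\{\varrho>0\}$,
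\[
 \varrho^k|\partial_x^kB_l(z,z)|\le\frac{C\,k!}{(k+1)^2}\max_{i+j=k}m_im_j,
 \qquad l=0,1 .
\]
After a time change, the interior gradient estimate for the heat equation reads
\[
 |v_x(t,x)|\le C\delta^{-1}\sup|v|
 +C\delta\sup|\partial_tv-\tfrac12\bar av_{xx}|,
\]
with suprema over $[t-\delta^2,t]\times[x-\delta,x+\delta]$.  Apply it to
$v=\partial_x^kz$ with $\delta=\eta\varrho(t,x)/(k+1)$ and $0<\eta\le\frac12$.
On this cylinder $\varrho\ge\varrho(t,x)-\delta$, so
$\varrho^{j}\ge\frac12\varrho(t,x)^{j}$ for $j\le k+1$.  We obtain, with $C$
independent of $k$ and $\eta$,
\[
 m_{k+1}\le C\eta^{-1}m_k+C\eta\max_{i+j\in\{k,k+1\}}m_im_j .
\]
Choose $\eta$ with $C\eta m_0\le\frac12$, and absorb the term $m_0m_{k+1}$.  For
$k\ge1$ and some $C_1\ge1$ this yields
\[
 m_{k+1}\le C_1\Big(m_k+\max_{i,j\ge1,\ i+j\le k+1}m_im_j\Big).
\]
By induction, $m_k\le m_1(C_1(1+m_1))^{k-1}$ for $k\ge1$.  Thus $z(T,\cdot)$ is
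analytic near $x_0$.  Its last component is $(\log p_{data})'$, and $x_0$ was
arbitrary.
\end{proof}

\begin{ex}
Both models used to test first-order convergence in~\cite{nakano} have
$\kappa=1$.  For the Gaussian mixture this is Theorem~\ref{thm:one}(i).  In the
stationary model of~\cite[Proposition~3]{nakano}, $d=1$, $a=1$, $A$ is a negative
constant, $F=s/2$, and $G=2Ax+b(x)$.  Then $qw=-\frac12(qG')'$.  This does not
vanish identically, because $G$ is not constant.
\end{ex}

\subsection{The barrier at order two}

If $a$ is constant and $G$ is a constant vector, then freezing $G$ changes
nothing and the sampler is exact.  The next two results exclude this trivial
case.  The hypothesis of the first says that $a^{-1}(Ax+b)$ is a gradient at
each time.  It is automatic for $d=1$.

\begin{thm}[Gradient drifts]\label{thm:two}
Assume \textup{(S)}.  Suppose that $a$ is constant and that $a^{-1}A(t)$ and
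$a^{-1}\nabla b(t,x)$ are symmetric for all $t,x$.  If $\kappa\ge2$, then
\begin{equation}\label{eq:barrier}
 \int x^{\T}a^{-1}x\,R_2(t,x)\,dx
 =\tfrac13\E_t\big|a^{-1/2}\,\nabla G\,a^{1/2}\big|^2,\qquad0\le t\le T.
\end{equation}
Consequently $\kappa\le2$, unless $G$ is constant on $[0,T]\times\R^d$.
\end{thm}
\begin{proof}
Take $\phi(y)=\frac12y^{\T}a^{-1}y$, so that $\nabla\phi_{t,\tau}(y)=a^{-1}y$.
Since $K_1=K_0a$, identity~\eqref{eq:theta} becomes
\[
 \partial_t\Theta=\E_t\big[(\Psi x+K_0G)^{\T}a^{-1}K_0w\big]
 -\tfrac12\E_t\big|a^{-1/2}K_0\nabla G\,a^{1/2}\big|^2 .
\]
With $\delta=\tau-t$, we have $\Psi=I_d+\delta\alpha+O(\delta^2)$ and
$K_0=\delta I_d+\frac12\delta^2\alpha+O(\delta^3)$.  As $a^{-1}\alpha$ is
symmetric, the first expectation equals
\[
 \E_t\Big[\big(\delta a^{-1}x+\tfrac32\delta^2a^{-1}\alpha x
 +\delta^2a^{-1}G\big)\cdot w\Big]+O(\delta^3).
\]
All three fields in parentheses are gradients, since $a^{-1}G=s-a^{-1}\bar b$.
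If $\kappa\ge2$, then $\dv(qw)=0$, and their contribution vanishes.  Hence
\[
 \partial_t\Theta=-\tfrac12\delta^2\,
 \E_t\big|a^{-1/2}\nabla G\,a^{1/2}\big|^2+O(\delta^3),
\]
and~\eqref{eq:theta_int} gives~\eqref{eq:barrier}.

If $\kappa\ge3$, then~\eqref{eq:barrier} forces $\nabla G\equiv0$.  In that case
$w=\partial_tG$ does not depend on $x$.  Testing $\dv(qw)=0$ against linear
functions gives $w=0$, so $G$ is constant.
\end{proof}

Without the gradient hypothesis, a weaker obstruction remains.

\begin{prop}[Finite order]\label{prop:finite}
Assume \textup{(S)}.  If $A=0$, $a$ is constant, and $G$ is bounded and not
constant, then $\kappa<\infty$.
\end{prop}
\begin{proof}
Suppose $\kappa=\infty$, and write $G_t=G(t,\cdot)$.  For
$\phi(y)=e^{i\xi\cdot y}$,
\[
 \Theta(t,\tau)=e^{-(\tau-t)|\xi|_a^2/2}\,
 \E_t\big[e^{i\xi\cdot(x+(\tau-t)G_t)}\big].
\]
Since $G$ is bounded, $\Theta$ and $\partial_t\Theta$ extend to entire functions
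of $\tau$.  We have
$(\partial_t\Theta)(t,t+h)=(\partial_t-\partial_h)\langle\phi,R(t,h)\rangle$,
which vanishes to infinite order at $h=0$.  Therefore
$\Theta(t,t+h)=\Theta(0,t+h)$ for all real $h$.  Equivalently,
\[
 (\mathrm{id}+hG_t)_\#q_t=\varphi_{ta}*\big(\mathrm{id}+(t+h)G_0\big)_\#q_0,
 \qquad t>0.
\]
Fix $t>0$ and $y\in\R^d$.  For small $|h|$, a change of variables gives
\[
 \det\big(I_d+h\nabla G_t(y)\big)
 \int\varphi_{ta}\big(y-x-tG_0(x)+h[G_t(y)-G_0(x)]\big)\,q_0(x)\,dx=q_t(y).
\]
Both factors on the left are entire in $h$, so the identity holds on
$\mathbb C$.  The determinant is then a polynomial without zeros, and hence
equals $1$.  Let $h\to+\infty$.  Since $q_t(y)>0$, dominated convergence shows
that $\{x:G_0(x)=G_t(y)\}$ has positive measure.  Only countably many level sets
of $G_0$ have positive measure.  Thus the continuous function $G$ takes countably
many values on $(0,T]\times\R^d$, and is constant.
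\end{proof}

\section{Superconvergent forward drifts}\label{sec:construct}

We build the examples from the reverse side.  Given $\alpha$, a constant $a$, and
a pair $(q,G)$ solving~\eqref{eq:FP}, we set $\bar b=as-G$ and $p_{data}=q_T$.  In
each example $b\in C_b^\infty$.  Uniqueness for the forward Fokker--Planck
equation then shows that~\eqref{eq:forward} has the densities $p_u=q_{T-u}$.

\subsection{Cancellation by rotation}

Let $d=2m$, and write $x=(x_1,\dots,x_m)$ with $x_i\in\R^2$.  Let $P_i$ be the
projection onto the $i$-th plane, and let $J_i$ be $P_i$ followed by rotation
through $\pi/2$ in that plane.  The words \emph{invariant} and
\emph{equivariant} refer to the group $O(2)^m$.  Let $S^k$ be the class of smooth
functions on $[0,T]\times\R^d$ with
\[
 |\partial_t^j\partial_x^\beta f|\le C_{j,\beta}\jx^{k-|\beta|}
 \quad\text{for all }j,\beta .
\]

\begin{lem}[Equivariant fields]\label{lem:equiv}
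A smooth equivariant vector field has the form $N=\sum_i[N]_iP_ix$, where the
functions $[N]_i$ are smooth and invariant.  If $N$ ranges over a bounded subset
of $S^k$, then $[N]_i$ ranges over a bounded subset of $S^{k-1}$.
\end{lem}
\begin{proof}
Reflection of the $i$-th plane across the line through $x_i$ fixes $x$.  Hence
$P_iN$ is a multiple of $P_ix$.  Let $y$ be the first coordinate of that plane,
and let $N^y$ be the corresponding component, which is odd in $y$.  Then
\[
 [N]_i=\frac{N\cdot P_ix}{|x_i|^2}
 =\int_0^1(\partial_yN^y)(\dots,\theta y,\dots)\,d\theta .
\]
The integral formula gives smoothness.  For the bounds, use the quotient where
$|x_i|\ge\jx/2$ and the integral elsewhere.
\end{proof}

Let $\D_V$ denote the operator~\eqref{eq:D} with $F=\alpha x+V$.

\begin{lem}[Centripetal cancellation]\label{lem:swirl}
Let $\bar a=\varepsilon I_d$ and let $\alpha(t)$ be scalar.  Suppose that $q>0$ is
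smooth and invariant, that $V$ is smooth and equivariant, and that~\eqref{eq:FP}
holds with $F=\alpha x+V$.  Assume $[\D_VV]_i>0$ for all $i$, and set
\[
 \omega_i=\sqrt{[\D_VV]_i},\qquad Z=\sum_i\omega_iJ_ix,\qquad G=V+Z .
\]
Then~\eqref{eq:FP} holds with $F=\alpha x+G$.  Moreover, $w=\D G$ is a combination
of the fields $J_ix$ with invariant coefficients, and $\dv(qw)=0$.
\end{lem}
\begin{proof}
Call such a combination \emph{angular}.  An angular field $Y$ annihilates
invariant functions and satisfies $\dv(qY)=0$.  Applied to $Z$, this proves the
first claim.  Next,
\[
 \D G=\D_VV+Z\cdot\nabla Z+Z\cdot\nabla V+\D_VZ .
\]
Here $Z\cdot\nabla Z=-\sum_i\omega_i^2P_ix=-\D_VV$, so the first two terms cancel.
The other two are
\begin{align*}
 Z\cdot\nabla V&=\sum_i[V]_i\,\omega_iJ_ix,\\
 \D_VZ&=\sum_i\Big((\D_V\omega_i)J_ix
 +J_i\big(\omega_i(\alpha x+V-\varepsilon s)-\varepsilon\nabla\omega_i\big)\Big).
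\end{align*}
By Lemma~\ref{lem:equiv}, $J_i$ maps equivariant fields to angular fields.  Hence
$w$ is angular.
\end{proof}

\subsection{Second order for prescribed data}

Lemma~\ref{lem:swirl} reduces second-order accuracy to a strict inequality: the
acceleration must point outward in every plane.  We arrange this by contracting
the density strongly and expanding it again while its shape changes.

\begin{thm}[Second order on all grids]\label{thm:swirl}
Let $d=2m$ and $T=1$.  Let $p_{data}$ be a smooth positive probability density
that depends only on $(|x_1|,\dots,|x_m|)$ and equals $\varphi_{I_d}$ outside a
compact set.  There is $\varepsilon_0\in(0,\frac12]$, depending on $p_{data}$,
with the following property.  For $0<\varepsilon\le\varepsilon_0$ and
\[
 a=\varepsilon I_d,\qquad A(u)=-\frac{\varepsilon}{1-\varepsilon u}I_d,
\]
there exists $b\in C_b^\infty([0,1]\times\R^d)$ such that \textup{(S)} holds,
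$\mu_1=N(0,(1-\varepsilon)I_d)$, and $\kappa\ge2$.  In particular,
$\mathcal E(h)=O(h^2)$.
\end{thm}
\begin{proof}
Step 1: a compactly supported transport.
We use Moser's construction~\cite{moser}.  The function
$\varphi_{I_d}-p_{data}$ is in $C_c^\infty$ and has integral zero.  It is
therefore the divergence of a field $Y\in C_c^\infty$, supported in a centered
ball $\mathcal B$.  Averaging over the group makes $Y$ equivariant.  Let $\Xi_t$ be
the flow of
\[
 Y\big/\big((1-t)\varphi_{I_d}+tp_{data}\big).
\]
The continuity equation gives $(\Xi_1)_\#\varphi_{I_d}=p_{data}$.  The map $\Xi_t$
is the identity outside $\mathcal B$ and maps $\mathcal B$ onto itself.  By
Lemma~\ref{lem:equiv} applied to the velocity, $\Xi_t(x)=\sum_i\theta_i(t,x)P_ix$
with smooth $\theta_i>0$.  By compactness,
$|\partial_t\theta_i|+|\partial_t^2\theta_i|\le C_0\theta_i$ for some $C_0$.

Step 2: outward acceleration.
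Choose $K>0$ with $K^2>2KC_0+C_0$.  Let $\zeta$ be smooth, positive, radial, and
nonincreasing, with $\zeta=1$ on $\mathcal B$ and $\zeta=|x|^{-2}$ for large
$|x|$.  Define
\[
 c(t)=\frac{\cosh(K(t-\frac12))}{\cosh(K/2)}\in(0,1],\qquad
 \Phi_t(x)=\big[1-(1-c(t))\zeta(x)\big]\,\Xi_t(x).
\]
The bracket is positive and nondecreasing in $|x|$, and $\zeta\circ\Xi_t=\zeta$.
Thus $\Phi_t$ is $\Xi_t$ followed by a radial diffeomorphism.  We have
$\Phi_0=\mathrm{id}$ and $\Phi_1=\Xi_1$.  For large $|x|$,
\[
 \Phi_t(x)=x-(1-c)\frac{x}{|x|^2},\qquad
 \Phi_t^{-1}(x)=\tfrac12\Big(1+\sqrt{1+4(1-c)|x|^{-2}}\Big)x .
\]
Hence $\Phi-x$ and $\Phi^{-1}-x$ belong to $S^{-1}$.

Since $c''=K^2c$ and $|c'|\le Kc$, on $\mathcal B$ we have
\[
 [\partial_t^2\Phi]_i=\partial_t^2(c\theta_i)\ge c\theta_i(K^2-2KC_0-C_0)>0 .
\]
Outside $\mathcal B$ we have $[\partial_t^2\Phi]_i=K^2c\zeta$.  The velocity
$u=(\partial_t\Phi)\circ\Phi^{-1}\in S^{-1}$ satisfies
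$\partial_tu+u\cdot\nabla u=(\partial_t^2\Phi)\circ\Phi^{-1}$.  The functions
$[\Phi]_i$ are bounded above and away from zero.  Consequently, for some $c_0>0$,
\begin{equation}\label{eq:outward}
 [\partial_tu+u\cdot\nabla u]_i\ge c_0\jx^{-2},\qquad i=1,\dots,m .
\end{equation}
Nothing so far depends on $\varepsilon$.

Step 3: adding the noise.
For $0<\varepsilon\le\frac12$ set
\[
 v_t=1-\varepsilon(1-t),\qquad\alpha=\varepsilon/v_t,\qquad
 q_t=(\Phi_t)_\#\varphi_{v_tI_d}.
\]
Then $q_0=\varphi_{(1-\varepsilon)I_d}$ and $q_1=p_{data}$.  Up to a smooth
function of time, $\ell$ equals
$-|\Phi^{-1}|^2/(2v_t)+\log\det\nabla\Phi^{-1}$.  Therefore
$\ell+|x|^2/(2v_t)$ is bounded in $S^0$, and $\tilde s:=s+x/v_t$ is bounded in
$S^{-1}$, uniformly in $\varepsilon$.

The density $q_t$ is the law of $\Phi_t(\sqrt{v_t}\,\xi)$ with $\xi$ standard
Gaussian.  It solves the continuity equation with velocity
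\[
 u+\frac{\varepsilon}{2v_t}(x+\chi),\qquad
 \chi:=\big((\nabla\Phi)x-\Phi\big)\circ\Phi^{-1}\in S^{-1}.
\]
Adding $\frac12\varepsilon s$ to this velocity shows that~\eqref{eq:FP} holds with
the drift
\[
 f=u+\tfrac12\varepsilon(\chi/v_t+\tilde s)\in S^{-1}.
\]
Put $V=f-\alpha x$.  Then
\[
 \D_V=\partial_t+(\alpha x+f-\varepsilon\tilde s)\cdot\nabla
 -\tfrac12\varepsilon\Delta .
\]
Because $\alpha'=-\alpha^2$, the unbounded terms in $\D_V(\alpha x)$ cancel, and
$\D_V(\alpha x)=\alpha(f-\varepsilon\tilde s)$.  The operator $x\cdot\nabla$
preserves $S^{-1}$.  It follows that
\[
 \D_VV=\partial_tu+u\cdot\nabla u+\varepsilon E_\varepsilon,
\]
where $E_\varepsilon$ is equivariant and bounded in $S^{-1}$, uniformly in
$\varepsilon$.  By Lemma~\ref{lem:equiv} and~\eqref{eq:outward}, there is
$\varepsilon_0$ such that, for $\varepsilon\le\varepsilon_0$,
\[
 [\D_VV]_i\in S^{-2},\qquad[\D_VV]_i\ge\tfrac12c_0\jx^{-2}.
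\]

Step 4: the forward drift.
Apply Lemma~\ref{lem:swirl}.  The last display gives $\omega_i\in S^{-1}$, so
$Z\in S^0$.  Hence
\[
 \bar b=\varepsilon s-V-Z=\varepsilon\tilde s-f-Z\in S^0\subset C_b^\infty .
\]
The remaining requirements of (S) follow from $\ell+|x|^2/(2v_t)\in S^0$.
Finally, $\dv(qw)=0$, so $R_1\equiv0$ by~\eqref{eq:R1}.
\end{proof}

The symmetry in Theorem~\ref{thm:swirl} can be supplied by auxiliary variables.
Let $\mathsf F$ be the standard normal distribution function.  On the set where
all $x_i\ne0$, define
\[
 \Pi(x)=\Big(\mathsf F^{-1}\big(1-e^{-|x_i|^2/2}\big)\Big)_{1\le i\le m}\in\R^m .
\]

\begin{cor}[Targets without symmetry]\label{cor:lift}
Let $\rho$ be a smooth positive probability density on $\R^m$ that equals
$\varphi_{I_m}$ outside a compact set.  For every sufficiently small
$\varepsilon>0$ there is a forward equation~\eqref{eq:forward} on $\R^{2m}$
satisfying \textup{(S)}, with $T=1$, $a=\varepsilon I_{2m}$, and
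$b\in C_b^\infty$, such that the sampler started from
$N(0,(1-\varepsilon)I_{2m})$ satisfies
\[
 D_{TV}(\rho,\Pi_\#\hat\mu)\le C\Delta_{\max}^2
 +\tfrac12\sqrt{\varepsilon L_{\mathrm{rev}}}
\]
for every grid and all Borel score estimates.
\end{cor}
\begin{proof}
We have $\Pi_\#\varphi_{I_{2m}}=\varphi_{I_m}$.  Put
$p_{data}=\varphi_{I_{2m}}\cdot(\rho/\varphi_{I_m})\circ\Pi$, so that
$\Pi_\#p_{data}=\rho$.  The second factor equals $1$ outside a compact subset of
$\{x:x_i\ne0\text{ for all }i\}$.  Hence $p_{data}$ extends smoothly and satisfies
the hypotheses of Theorem~\ref{thm:swirl}.  Apply
Proposition~\ref{prop:learned} with $k=2$, and push forward by $\Pi$.
\end{proof}

For $m=1$, such a density $\rho$ is either Gaussian or not analytic.  In the
second case, Theorem~\ref{thm:one}(ii) shows that every forward equation on the
line with data $\rho$ that satisfies (S) has order one.  One auxiliary angle
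removes this obstruction.

\subsection{Sharpness of the barrier at order two}

\begin{thm}[Orders two and three]\label{thm:sharp}
Let $A=0$ and $a=I_d$.  In each case below there exist $T>0$, a data law, and
$b\in C_b^\infty([0,T]\times\R^d)$ such that \textup{(S)} holds, $p_T$ is
proportional to $e^{-\jx}$, and the order is as stated:
\begin{enumerate}
\item[\textup{(i)}] $d=1$ and $\kappa=2$;
\item[\textup{(ii)}] $d=2$ and $3\le\kappa<\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
We begin with (ii).  With $q=e^\ell$ and
$\D_V=\partial_t+(V-\nabla\ell)\cdot\nabla-\frac12\Delta$, consider the system
\begin{align}
 \partial_t\ell&=\tfrac12\Delta\ell+\tfrac12|\nabla\ell|^2
 -V\cdot\nabla\ell-\dv V,\label{eq:sys1}\\
 \D_VV&=N,\label{eq:sys2}\\
 \D_VN&=-3\big((\dv V)N-(\nabla V)N\big)
 -q^{-1}\dv\big(q\,\nabla V(\nabla V)^{\T}\big),\label{eq:sys3}
\end{align}
where $q_0$ is the probability density proportional to $e^{-\jx}$, $V_0=0$, and
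$N_0=x/\jx^2$.

Step 1: local existence.
Use the unknown $z=(\lambda,\tilde V,\tilde N)=(\ell-\ell_0,\jx V,\jx N)$.  The
system becomes $\partial_tz=\frac12\Delta z+\mathcal P(z)$.  The three components
of $\mathcal P$ are polynomials, with coefficients in $C_b^\infty(\R^2)$, in
\[
 (\nabla\lambda,\tilde V,\nabla\tilde V),\qquad
 (\nabla\lambda,\tilde V,\nabla\tilde V,\tilde N),\qquad
 (\nabla\lambda,\tilde V,\nabla\tilde V,\nabla^2\tilde V,\tilde N,\nabla\tilde N),
\]
respectively.  Let $\mathcal X_k=C_b^{k+1}\times C_b^{k+1}\times C_b^k$.  For
$k\ge1$, the map $\mathcal P:\mathcal X_k\to\mathcal X_{k-1}$ is Lipschitz on
bounded sets.  The product estimate
$\|fg\|_{C^j}\le C(\|f\|_\infty\|g\|_{C^j}+\|f\|_{C^j}\|g\|_\infty)$ gives
\begin{equation}\label{eq:tame}
 \|\mathcal P(z)\|_{\mathcal X_{k-1}}
 \le C_k(\|z\|_{\mathcal X_1})\,(1+\|z\|_{\mathcal X_k}).
\end{equation}
For $t\le1$, the heat semigroup maps $\mathcal X_{k-1}$ into $\mathcal X_k$ with
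norm at most $C_kt^{-1/2}$.  Picard iteration of Duhamel's formula therefore
converges in $\mathcal X_1$, uniformly on some interval $[0,T]$.
By~\eqref{eq:tame} and Gronwall's inequality with kernel $t^{-1/2}$, the iterates
are bounded in every $\mathcal X_k$ on the same interval.  The equation then
bounds the time derivatives, so $z\in C_b^\infty([0,T]\times\R^2)$.

The iteration commutes with $O(2)$.  Hence $q$ is invariant and $V,N$ are
equivariant.  The field $\tilde N-x/\jx$ vanishes at the origin and is $O(t)$ in
$C_b^1$, so its length is at most $Ct|x|/\jx$.  After decreasing $T$, we have
$\frac12\le\jx^2[N]_1\le2$.  The two formulas in the proof of
Lemma~\ref{lem:equiv} give $\jx^2[N]_1\in C_b^\infty$.  Therefore
\[
 G=V+\sqrt{[N]_1}\,J_1x\in C_b^\infty,\qquad\bar b=\nabla\ell-G\in C_b^\infty .
\]
Equation~\eqref{eq:sys1} is~\eqref{eq:FP} with drift $V$, and it conserves mass.
By~\eqref{eq:sys2} and Lemma~\ref{lem:swirl}, we obtain a forward equation that
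satisfies (S) and has $R_1\equiv0$.

Step 2: the next coefficient.
Put $\Gamma=\nabla G(\nabla G)^{\T}$ and $\delta=\tau-t$.  Here
$M_{t,\tau}=x+\delta G$, and $\E_t[\nabla\phi_{t,\tau}(x)\cdot w]=0$.
Expanding~\eqref{eq:theta} gives
$\partial_t\Theta=\delta^2\E_t[\nabla^2\phi:(Gw^{\T}-\frac12\Gamma)]+O(\delta^3)$.
By~\eqref{eq:theta_int},
\begin{equation}\label{eq:R2}
 \langle\phi,R_2(t)\rangle=\tfrac16\E_t\big[\nabla^2\phi:(\Gamma-2Gw^{\T})\big].
\end{equation}
The function $R_2$ is rotation invariant, so it suffices to take $\phi$ radial.

In polar coordinates write $V=f\mathbf e_r$, $N=\eta\mathbf e_r$, and
$G=f\mathbf e_r+g\mathbf e_\theta$, so that $g^2=r\eta$.  Primes now denote
derivatives in $r$.  By Lemma~\ref{lem:swirl}, $w=w_\theta\mathbf e_\theta$.  Direct
differentiation gives
\begin{gather*}
 w_\theta=\partial_tg+(f-\ell')g'+\frac{fg}r
 -\frac12\Big(g''+\frac{g'}r-\frac g{r^2}\Big),\\
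 \Gamma_{rr}=f'^2+\frac{g^2}{r^2},\qquad
 \Gamma_{\theta\theta}=g'^2+\frac{f^2}{r^2}.
\end{gather*}
In this frame $\nabla^2\phi=\operatorname{diag}(\phi'',\phi'/r)$.  One integration
by parts turns~\eqref{eq:R2} into
\[
 \langle\phi,R_2\rangle=-\frac\pi3\int_0^\infty\phi'\,\Omega\,q\,dr,\qquad
 \Omega:=2gw_\theta-\Gamma_{\theta\theta}+q^{-1}(rq\Gamma_{rr})' .
\]
Substituting $g^2=r\eta$, we find
\begin{align*}
 2gw_\theta-g'^2&=r\Big(\partial_t\eta+(f-\ell')\eta'-\tfrac12\eta''\Big)
 +(3f-\ell')\eta-\tfrac32\eta'+\frac\eta{2r},\\
 q^{-1}(rq\Gamma_{rr})'-\frac{f^2}{r^2}
 &=\eta'+\ell'\eta+rq^{-1}(qf'^2)'+f'^2-\frac{f^2}{r^2}.
\end{align*}
Their sum is $\Omega$.  Thus
\begin{align*}
 \frac\Omega r={}&\partial_t\eta+(f-\ell')\eta'
 -\frac12\Big(\eta''+\frac{\eta'}r-\frac\eta{r^2}\Big)\\
 &+\frac{3f\eta}r+\Big[q^{-1}(qf'^2)'+\frac1r\Big(f'^2-\frac{f^2}{r^2}\Big)\Big].
\end{align*}
The first line is the radial component of $\D_VN$.  Since
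$\nabla V=\operatorname{diag}(f',f/r)$, the two terms on the second line are the
radial components of $3((\dv V)N-(\nabla V)N)$ and
$q^{-1}\dv(q\nabla V(\nabla V)^{\T})$.  Equation~\eqref{eq:sys3} therefore gives
$\Omega=0$.  Hence $R_2\equiv0$ and $\kappa\ge3$.  The field $G$ is bounded, and
$G(0,x)=J_1x/\jx$ is not constant.  Proposition~\ref{prop:finite} gives
$\kappa<\infty$.

Step 3: dimension one.
Solve~\eqref{eq:sys1}--\eqref{eq:sys2} on $\R$ with $N\equiv0$,
$q_0\propto e^{-\jx}$, and $V_0=\tanh x$.  The iteration of Step~1 applies to
$(\ell-\ell_0,V)$ and gives a solution in $C_b^\infty$ on some $[0,T]$.  Take
$G=V$.  Then (S) holds and $w=0$, so $\kappa\ge2$.  Since $G$ is not constant,
Theorem~\ref{thm:two} gives $\kappa=2$.
\end{proof}

\begin{rem}[Hypotheses and limitations]
All examples of this section satisfy the data condition (D), the coefficient
condition (F), and the smooth-density condition of~\cite{nakano}.  That paper also
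assumes pointwise estimates on the transition kernel.  Our proofs do not use
them, and we do not claim them for these examples.

The drift in Theorem~\ref{thm:swirl} is built from a transport to the data.  The
theorem shows what the class of forward dynamics permits; it does not provide a
way to learn such a drift.  We have not quantified the constants.  In
Theorem~\ref{thm:sharp} the data law is produced by the construction and is not
prescribed.  The lower bounds concern grids with two step sizes, and do not
exclude additional cancellation on uniform grids.
\end{rem}

\section{Conclusion}

Under (S), and uniformly over grids, first order is optimal for linear forward
drifts with non-Gaussian data, and for all drifts with nonanalytic data on the
line.  With a constant diffusion matrix, nontrivial gradient drifts can reach
order two and no more.  A bounded rotation gives order at least two for smooth
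positive compact perturbations of a Gaussian, after doubling the dimension and at
small noise, and order at least three in a planar example.  We do not know
whether bounded nongradient drifts can reach every finite order.

\end{document}
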